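# A note on how far learning can reverse the effects of risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Poisson bandit with time-additive expected utility, we compare two independent unknown arms that are learned about in the same way, one of which is riskier at every belief. Greater risk aversion never moves a myopic decision maker to the riskier arm. With learning, any pattern is possible: given finitely many decision makers strictly ranked by risk aversion, and any subset of them, there are two such arms for which exactly that subset starts with the riskier one. We also determine how large the reversal can be. If the less risk-averse of two decision makers is indifferent between the arms, the other's extra risk premium on the riskier arm, measured by Gittins indices, is at least $(r/(r+\lambda))^2$ times that on the safer arm. Here $r$ is the discount rate and $\lambda$ bounds the arrival rate of payoffs. This constant is best possible. When only the size of a fixed payoff is unknown, the best constant is $r/(r+\lambda)$.

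*JEL classification:* D81; D83

*Keywords:* Experimentation; Gittins index; Comparative risk aversion

## 1. Introduction

This note asks whether learning alone can lead a more risk-averse decision maker to the riskier of two bandit arms, and by how much.

Chancelier et al. (2009) give conditions under which risk aversion favors a safe arm. Keller, Novák and Willems (2019, henceforth KNW) find the opposite in part of the parameter space of the exponential bandit of Keller et al. (2005), and they relate this to the information that the risky arm produces. In that region, however, the risky arm offers smaller and more frequent payoffs when it is good. As we recall below, their ranking of decision makers would be the same if these were myopic.

We remove this static channel. Both of our arms are unknown. They have the same prior and produce the same information, but one spreads out the payoffs of the other. By the single-crossing results of Diamond and Stiglitz (1974), Hammond (1974) and Jewitt (1987), greater risk aversion then favors the safer arm in a one-shot choice, whatever the belief. Any reversal must come from learning.

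We obtain three results. First, among arms whose only unknown is the size of a fixed payoff, we characterize those that admit a reversal. Second, any pattern of choices across a finite group ranked by risk aversion is produced by some pair of arms, however slow learning is relative to discounting. Each member can moreover be made to keep his first choice forever with probability close to one. Third, we prove a lower bound on the risk premium of the riskier arm, which limits the size of a reversal. We construct arms that approach the bound for every discount rate, arrival rate and pair of decision makers.

The mechanism is that a more risk-averse decision maker has lower aspirations. He settles for middling outcomes that a bolder colleague abandons. If the riskier arm improves those outcomes and worsens the bad ones, he enjoys the improvement forever and suffers the deterioration only once.

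## 2. A bandit model with two unknown arms

Time is continuous and the discount rate is $r>0$. At each instant a decision maker (DM) plays one of two arms, $S$ and $R$. Each arm has a permanent type $\theta$, drawn from a finite set according to a full-support prior $p$, independently of the other arm.

While it is played, an arm of type $\theta$ pays lump-sums at Poisson rate $\lambda_\theta\le\lambda$, where at least one $\lambda_\theta$ is positive. Their sizes are i.i.d. draws from a finitely supported distribution on $(0,\infty)$ that depends on $\theta$. The DM learns only by observing these payoffs. Throughout,
$$K=1+\lambda/r>1 .$$

As in KNW, the DM maximizes the expected discounted sum of the utilities of his lump-sums.

**Assumption 1.** Each utility function $u$ is continuous on $[0,\infty)$ with $u(0)=0$, and is twice continuously differentiable on $(0,\infty)$ with $u'>0\ge u''$.

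We call $DM_2$ *more risk averse* than $DM_1$ if their Arrow–Pratt coefficients $A_i=-u_i''/u_i'$ satisfy $A_2>A_1$ on $(0,\infty)$. The ratio $u_2'/u_1'$ is then strictly decreasing.

Given $\theta$, let $X$ be a draw from the size distribution with probability $\lambda_\theta/\lambda$, and zero otherwise. The expected flow of utility is then $\lambda\mathbb E_\theta u(X)$. For a stopping time $\tau>0$ of the arm's own payoff history, put
$$w_\theta(\tau)=\mathbb E_\theta\int_0^\tau e^{-rt}dt,\qquad q_\theta(\tau)=\frac{p_\theta w_\theta(\tau)}{\sum_{\theta'}p_{\theta'}w_{\theta'}(\tau)} .$$
Let $Q$ be the closure of the set of beliefs $q(\tau)$. It does not depend on $u$. The arm's *reservation payoff* $c$ is defined by
$$u(c)=\max_{q\in Q}\mathbb E_q\,u(X). \tag{1}$$
Thus $\lambda u(c)$ is the arm's Gittins index, and $c$ expresses it as a sure lump-sum paid at rate $\lambda$. Equation (1) is unaffected by positive affine transformations of $u$, so we renormalize freely in the proofs. We write $c_i(S)$ and $c_i(R)$ for the reservation payoffs of $DM_i$. By Pratt (1964), $c_2\le c_1$ for each arm.

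A DM *prefers* the arm with the higher reservation payoff (see Kaspi and Mandelbaum, 1998, for index policies in continuous time). In all our constructions, every type pays at the known rate $\lambda$. The problem is then a discrete-time bandit with one period per lump-sum and discount factor $\lambda/(r+\lambda)$. By the index theorem of Gittins (1979), a policy is optimal if and only if it almost surely always selects an arm whose current reservation payoff is highest.

An arm is *simple* if every type pays at rate $\lambda$ and type $\theta$ always pays the same amount $x_\theta$, with different types paying different amounts. Appendix A shows that its reservation payoff is the unique root of the strictly decreasing function
$$H(c)=\sum_\theta p_\theta\,L\big(u(x_\theta)-u(c)\big),\qquad L(y)=\begin{cases}Ky,&y\ge0,\\ y,&y<0.\end{cases} \tag{2}$$
This is a version of Weitzman's (1979) reservation equation, and it makes $u(c)$ an expectile in the sense of Newey and Powell (1987). We say that sizes above $c$ are *kept* and the others *dropped*.

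**Definition 1.** Arm $R$ is *riskier* than $S$ if it has the same type set, prior and arrival rates, but pays $T(x)>0$ wherever $S$ would pay $x$. Here $T$ is strictly increasing and, for some $x^*>0$,
$$(T(x)-x)(x-x^*)\ge0\quad\text{for every size }x\text{ of }S.$$
It is *more dispersed* if, in addition, $T(x)-x$ is nondecreasing and takes both signs.

The stronger condition makes the size of the next lump-sum more spread out, in the sense of Bickel and Lehmann (1979), at every belief. Our upper bounds on reversals use the weaker condition, and all our constructions satisfy the stronger one. We set $T(0)=0$. Since $T$ is one-to-one, the two arms have the same set $Q$.

Let $\kappa=u_2'(x^*)/u_1'(x^*)$. Then $u_2'\le\kappa u_1'$ above $x^*$ and $u_2'\ge\kappa u_1'$ below it. Payoffs are raised only above $x^*$ and lowered only below it. So for every size $x$ and every nonnegative step function $\omega$,
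$$\int_x^{T(x)}\omega\,u_2'\,dz\le\kappa\int_x^{T(x)}\omega\,u_1'\,dz. \tag{3}$$
Taking $\omega=1$ gives the classical conclusion. At any belief held about both arms, if a myopic $DM_2$ strictly prefers $R$, then so does a myopic $DM_1$.

We say that there is a *reversal* if
$$c_1(R)<c_1(S)\quad\text{and}\quad c_2(R)>c_2(S).$$

Two observations explain why we take both arms to be unknown. First, KNW consider a known arm that pays $s$ at rate 1 and an unknown arm that pays $h$ at rate $\lambda$ if it is good and nothing otherwise. Their cut-off belief $p^*$, given in their equation (2), satisfies
$$\frac{p^*}{1-p^*}=\frac1K\cdot\frac{u(s)}{\lambda u(h)-u(s)} .$$
The last fraction is the myopic cut-off in odds form. Learning therefore rescales the odds of all DMs by the same factor and leaves their ranking unchanged.

Second, take any known $S$ and any $R$ such that the classical conclusion holds at every belief about the type of $R$. If $c_2(R)>c_2(S)$, then by (1) a myopic $DM_2$ strictly prefers $R$ at some $q\in Q$. So does a myopic $DM_1$, and hence $c_1(R)>c_1(S)$. With a known safe arm, a reversal thus requires a static reversal at some belief.

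## 3. The effects of risk aversion

We begin with an example. Let $\lambda=5r$, so that $K=6$, and consider two simple arms with prior $(0.80,\,0.19,\,0.01)$. Equation (2) gives the following reservation payoffs.

| Arm | Possible sizes | Prior mean | $u_1(x)=x$ | $u_2(x)=\sqrt x$ |
|---|---|---|---|---|
| $S$ | $16,\ 25,\ 400$ | $21.55$ | $4155/105\approx39.57$ | $(535/105)^2\approx25.96$ |
| $R$ | $9,\ 36,\ 441$ | $18.45$ | $4050/105\approx38.57$ | $(1050/200)^2\approx27.56$ |

Arm $R$ is more dispersed and has the lower mean. Yet the risk-neutral DM starts with $S$ and the risk-averse DM starts with $R$. The former is after the largest size, so the rise from 25 to 36 counts only once in his index. The latter keeps 36, so for him that outcome counts six times as heavily.

Our first result shows that such examples are common. Let $c_0$ denote the reservation payoff under risk neutrality.

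**Proposition 1.** *Let $S$ be a simple arm with sizes $x_1<\dots<x_N$, where $N\ge2$.*

*(a) If $c_0(S)\le x_2$, there is no reversal for any riskier $R$ and any pair of DMs ranked by risk aversion.*

*(b) If $c_0(S)>x_2$, there is a reversal for some pair of DMs with constant absolute risk aversion and some more dispersed $R$ of the form $T(x)=x+\eta(x-x^*)$, with $\eta>0$.*

The proof is in Appendix B. A reversal is thus possible exactly when a risk-neutral DM's reservation payoff exceeds at least two sizes. The riskier arm can then be a leveraged copy of the safer one.

As risk aversion rises, the reservation payoff falls through successive sizes. Each size that it passes has its weight multiplied by $K$, which can push the DM toward $R$. Between these crossings, the classical effect pushes him toward $S$. Appendix C balances the two forces to obtain the following result.

**Proposition 2.** *Fix $r,\lambda>0$ and $n\ge2$ DMs with $A_1<\dots<A_n$ on $(0,\infty)$. For every $J\subseteq\{1,\dots,n\}$ and $\varepsilon\in(0,1)$, there are a simple arm $S$ with $n+1$ sizes and a more dispersed arm $R$ such that:*

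*(a) $DM_i$ strictly prefers $R$ if $i\in J$, and strictly prefers $S$ if $i\notin J$;*

*(b) with probability at least $1-\varepsilon$, each DM never leaves the arm that he starts with.*

For instance, the more risk-averse half of the group may choose $R$ while the rest choose $S$. Or the choices may alternate all along the ranking.

Although the pattern is unrestricted, the size of a reversal is limited. Our main result gives the exact limit.

**Proposition 3.** *Let $R$ be riskier than $S$, let $DM_2$ be more risk averse than $DM_1$, and suppose that $c_1(R)\le c_1(S)$. Then*
$$c_1(S)-c_2(R)\ \ge\ \rho\,\big[c_1(S)-c_2(S)\big] \tag{4}$$
*holds (a) with $\rho=K^{-2}$ for all arms, and (b) with $\rho=K^{-1}$ for simple arms.*

*(c) For every $r$, $\lambda$ and such pair of DMs, neither constant can be increased. This remains so if $R$ must be more dispersed, and if we require either $c_1(R)<c_1(S)$ or $c_1(R)=c_1(S)$. Two types suffice for sharpness in (a), and three in (b).*

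The proof is in Appendix D. Part (a) allows unknown arrival rates, random sizes and gradual learning.

To interpret (4), call $c_1-c_2$ the extra risk premium that $DM_2$ attaches to an arm. If $DM_1$ is indifferent between the arms, the premium on $R$ is at least $\rho$ times the premium on $S$. In general, (4) can be written as
$$c_2(R)-c_2(S)\le(1-\rho)\big[c_1(S)-c_2(S)\big].$$
As $\lambda/r\to0$, the constant $\rho$ tends to one and we recover the classical comparison.

The arms that approach the bounds explain the two powers of $K$. In the simple case, almost all prior mass lies on a middle size, which is dropped on $S$ and kept on $R$. Keeping it dilutes the tails of $R$ by a factor close to $K$.

In the general case, the tails belong to a rare volatile type and the middle size to a quiet type. The volatile type is kept on $S$ and dropped on $R$, while the opposite holds for the quiet type. The relative weight of the volatile type therefore differs by $K^2$ between the arms. Here information does remove risk, as in the intuition offered by KNW, because it lets the DM walk away from the volatility of $R$.

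## 4. Discussion

KNW caution against inferring risk preferences from choices in bandit problems. In their model, an observer who ranked the arms by their effect on a myopic DM would still rank the DMs correctly. Proposition 2 shows that this fails with two unknown arms. Knowing that $R$ is more dispersed at every belief and equally informative places no restriction on who chooses it. The arms in that proposition are tailored to the group and are close in value, but the example shows that reversals can also involve visible amounts.

KNW also suggest that frequent information is conducive to reversals. Proposition 3 confirms this for the worst case, since the largest possible reversal, as a fraction of the premium on $S$, is $1-(r/(r+\lambda))^2$. It is not true of a fixed pair of arms. If they are simple and $R$ is more dispersed, each reservation payoff tends to the arm's largest size as $K\to\infty$, so both DMs eventually prefer $R$.

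Two recent papers obtain monotone comparative statics in neighboring settings. Pease and Whitmeyer (2023) characterize when one action is safer than another at every belief, and Definition 1 is an instance of their state-by-state condition. They show that a more risk-averse DM takes the safer action more often under any given information acquired before acting. In our model, acting produces the information, and different DMs go on to use it differently.

Curello et al. (2025) show that a fixed outside option preserves the ranking of DMs by risk aversion. Inequality (3) expresses the same idea when the kink in (2) is held fixed. Our reversals arise because the kink is at the reservation payoff, which moves with risk aversion.

Finally, Apesteguia and Ballester (2018) and Sung and Wincelberg (2026) study reversals that stem from noise in choice, whereas our DMs optimize exactly. We are not aware of earlier counterparts to Propositions 1–3. Their proofs rely on time-additive utility and on the two arms sharing one learning process, and we make no claim beyond that setting.

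## Appendix A. The weights that learning can place on types

**Lemma 1.** *(a) For every stopping time $\tau>0$ there is a $w>0$ such that $w\le w_\theta(\tau)\le Kw$ for all $\theta$. Consequently, for all $q,q'\in Q$,*
$$p_\theta/K\le q_\theta\le Kp_\theta\qquad\text{and}\qquad q_\theta\ge K^{-2}q'_\theta .$$

*(b) Suppose that every type pays at rate $\lambda$ and that the first lump-sum reveals the type. Then the reservation payoff is the unique root $c$ of*
$$\sum_\theta p_\theta L\big(\mathbb E_\theta u(X)-u(c)\big)=0.$$
*The maximum in (1) is attained by the belief that multiplies $p_\theta$ by $K$ when $\mathbb E_\theta u(X)>u(c)$, leaves it unchanged otherwise, and renormalizes.*

**Proof.** (a) Nothing is observed before the first lump-sum. So $\tau$ prescribes a deterministic time $t_0\in(0,\infty]$ at which to stop if none has arrived. Put $w=(1-e^{-(r+\lambda)t_0})/(r+\lambda)$. Counting only the time before the first lump-sum gives
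$$w_\theta(\tau)\ge\int_0^{t_0}e^{-(r+\lambda_\theta)t}dt\ge w .$$
Continuing forever after the first lump-sum gives
$$w_\theta(\tau)\le\int_0^{t_0}e^{-(r+\lambda_\theta)t}\Big(1+\frac{\lambda_\theta}{r}\Big)dt=\frac{1-e^{-(r+\lambda_\theta)t_0}}{r}\le Kw .$$
The bounds on $q$ follow by normalizing, and they pass to the closure.

(b) The sum is continuous and strictly decreasing in $c$. It has a root between the smallest and largest certainty equivalents of the types. At this root, part (a) gives, for every $\tau$,
$$\sum_\theta p_\theta w_\theta(\tau)\big[\mathbb E_\theta u(X)-u(c)\big]\le w\sum_\theta p_\theta L\big(\mathbb E_\theta u(X)-u(c)\big)=0 .$$
Now consider the rule that waits for the first lump-sum, continues forever if $\mathbb E_\theta u(X)>u(c)$, and stops otherwise. Its weights are $1/r$ and $1/(r+\lambda)$ respectively, so it achieves equality. □

For simple arms, let $\omega_c(z)=K$ if $z>c$ and $\omega_c(z)=1$ otherwise. Write $H_i^S$ and $H_i^R$ for the functions (2) of $DM_i$. Then
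$$D_i(c):=H_i^R(c)-H_i^S(c)=\sum_\theta p_\theta\int_{x_\theta}^{T(x_\theta)}\omega_c\,u_i'\,dz, \tag{5}$$
and (3) gives
$$D_2(c)\le\kappa D_1(c). \tag{6}$$
Since $H_i^R$ is strictly decreasing, $c_i(R)-c_i(S)$ has the sign of $D_i(c_i(S))$.

## Appendix B. Proof of Proposition 1

(a) Put $c=c_1(S)$, so that $c\le c_0(S)\le x_2$. Suppose that $c_1(R)<c$, that is, $D_1(c)<0$.

We first show that $x^*$ can be taken to be at least $x_2$. If $T(x_1)>x_1$, Definition 1 would give $T(x)\ge x$ for all sizes, contradicting $D_1(c)<0$. So we may take $x^*$ to be the smallest size with $T(x)>x$, or $x_N$ if there is none. In both cases $x^*\ge x_2\ge c$.

Let $c'=c_2(S)\le c$. The function $\omega_{c'}-\omega_c$ is nonnegative and vanishes above $x^*$. It therefore contributes to (5) only through sizes with $T(x_\theta)<x_\theta$, and these contributions are nonpositive. Together with (6), this gives
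$$D_2(c')\le D_2(c)\le\kappa D_1(c)<0 .$$
Hence $c_2(R)<c_2(S)$.

(b) Let $u_a(x)=(1-e^{-ax})/a$ for $a>0$, and let $c(a)$ be the associated reservation payoff of $S$. By (2), $c(a)$ is continuous and tends to $c_0(S)$ as $a\to0$. It is strictly decreasing by (1) and Jensen's inequality, since every $q\in Q$ has full support. Lemma 1(a) gives $e^{-ac(a)}\ge(p_1/K)e^{-ax_1}$, so $c(a)\to x_1$ as $a\to\infty$. Thus $c(a^*)=x_2$ for some $a^*>0$.

For $a\ne a^*$ close to $a^*$, the number $c(a)$ is not a size. Define
$$M(a)=\frac{\sum_\theta p_\theta\,\omega_{c(a)}(x_\theta)\,u_a'(x_\theta)\,x_\theta}{\sum_\theta p_\theta\,\omega_{c(a)}(x_\theta)\,u_a'(x_\theta)} .$$
Let $T(x)=x+\eta(x-x^*)$. By (5), if $M(a)\neq x^*$, then for small $\eta>0$ this DM strictly prefers $R$ when $M(a)>x^*$ and strictly prefers $S$ when $M(a)<x^*$.

Let $M^-$ and $M^+$ be the limits of $M(a)$ as $a\uparrow a^*$ and $a\downarrow a^*$. They differ only in that the weight of $x_2$ is multiplied by $K$ in $M^+$. For $u=u_{a^*}$, strict concavity gives
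$$u'(x)(x-x_2)<u(x)-u(x_2)\qquad\text{for }x\ne x_2.$$
Summing with weights $p_\theta\omega_{x_2}(x_\theta)$ and using $H(x_2)=0$, we obtain $M^-<x_2$. Adding weight at $x_2$ therefore raises the average, so $x_1<M^-<M^+<x_2$.

Choose $x^*\in(M^-,M^+)$. Then choose $a_1<a^*<a_2$ with $M(a_1)<x^*<M(a_2)$, and finally $\eta$ small. The arm $R$ has positive sizes, is more dispersed than $S$, and produces a reversal. □

## Appendix C. Proof of Proposition 2

*Step 1: the prior.* Fix $\bar x>0$ and normalize $u_i'(\bar x)=1$ for all $i$. For $\ell\in(0,\bar x)$, put
$$d_i=u_i'(\ell),\qquad e_i=u_i(\bar x)-u_i(\ell)>0 .$$
Since $\log u_i'(x)=\int_x^{\bar x}A_i$, both sequences are strictly increasing in $i$. Also, $d_i\to1$ as $\ell\to\bar x$.

For $\zeta>0$, let $b_i=(1+\zeta)d_i$ if $i\in J$ and $b_i=(1-\zeta)d_i$ otherwise. Define
$$m_j=\frac{b_{j+1}-b_j}{K-1}\quad(1\le j\le n-1),\qquad m_0=\frac1K\Big(b_1-\sum_{j=1}^{n-1}m_j\Big).$$
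Take $\ell$ close to $\bar x$ and then $\zeta$ small. The $b_i$ are then strictly increasing, $m_0$ is close to $1/K$, and the other $m_j$ are positive and close to zero. In particular, we can ensure that $m_0>(1-\varepsilon)\sum_{j=0}^{n-1}m_j$. By construction,
$$K\sum_{j=0}^{i-1}m_j+\sum_{j=i}^{n-1}m_j=b_i\qquad(1\le i\le n). \tag{7}$$

*Step 2: the sizes.* Choose $\alpha_j\in(e_j,e_{j+1})$ for $1\le j\le n-1$. Define $0=z_0<z_1<\dots<z_{n-1}$ by
$$z_j-z_{j-1}=\frac{\alpha_j-\alpha_{j-1}}{b_j}\quad(2\le j\le n-1),\qquad z_1=\frac{\alpha_1+\sum_{j=2}^{n-1}m_j(z_j-z_1)}{Km_0}.$$
The first equations determine the differences that appear in the second.

Put $\Phi(z)=\sum_{j=0}^{n-1}m_jL(z-z_j)$. Then $\Phi(z_0)<0$ and $\Phi(z_1)=\alpha_1$. By (7), $\Phi$ has slope $b_j$ on $(z_{j-1},z_j)$, so $\Phi(z_j)=\alpha_j$ for all $j\ge1$. Hence
$$\Phi(z_{i-1})<e_i\quad(1\le i\le n),\qquad \Phi(z_i)>e_i\quad(1\le i\le n-1). \tag{8}$$

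For small $\delta>0$, let $S$ have sizes
$$x_j=\bar x-\delta z_j\quad(0\le j\le n-1),\qquad x_n=\ell ,$$
so that $x_0>\dots>x_n$. Let its prior be proportional to $(m_0,\dots,m_{n-1},\delta)$. We use these unnormalized masses in (2) and (5), which affects neither roots nor signs.

For $k\le n-1$, as $\delta\to0$,
$$\frac{H_i^S(x_k)}{\delta}=\sum_{j=0}^{n-1}m_jL\Big(\frac{u_i(x_j)-u_i(x_k)}{\delta}\Big)+u_i(\ell)-u_i(x_k)\ \longrightarrow\ \Phi(z_k)-e_i .$$
Moreover $H_n^S(x_n)>0$, because $x_n$ is the smallest size. By (8), for small $\delta$,
$$x_i<c_i(S)<x_{i-1}\qquad(1\le i\le n).$$
So $DM_i$ keeps exactly the $i$ largest sizes.

*Step 3: the riskier arm.* Let $T(x_j)=x_j+\eta\delta$ for $j<n$ and $T(x_n)=x_n-\eta$. For small $\eta>0$, this defines a more dispersed arm. By (5), as $\eta\to0$,
$$D_i(c_i(S))=\eta\delta\Big[K\sum_{j=0}^{i-1}m_ju_i'(x_j)+\sum_{j=i}^{n-1}m_ju_i'(x_j)-d_i\Big]+o(\eta).$$
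As $\delta\to0$, the bracket tends to $b_i-d_i$ by (7). This limit is positive for $i\in J$ and negative for $i\notin J$. Fixing first $\delta$ and then $\eta$ small enough proves (a).

For small $\delta$, each arm is of type 0 with probability above $1-\varepsilon$. Suppose that the arm with which $DM_i$ starts is of this type. If it is $R$, its reservation payoff rises permanently to $T(x_0)>x_0>c_i(S)$. If it is $S$, its reservation payoff rises permanently to $x_0>c_i(S)>c_i(R)$. In neither case does he switch, which proves (b). □

## Appendix D. Proof of Proposition 3

Put $c=c_1(S)>0$ and normalize $u_i(c)=0$ and $u_i'(c)=1$ for $i=1,2$. Define
$$\Delta_S=-u_2(c_2(S)),\qquad \Delta_R=-u_2(c_2(R)).$$
Both are nonnegative, since $c_2(S)\le c$ and $c_2(R)\le c_1(R)\le c$.

It suffices to show that $\Delta_R\ge\rho\Delta_S$. Indeed, $\psi(y)=-u_2(c-y)$ is convex and strictly increasing on $[0,c]$, with $\psi(0)=0$. The inequality $\Delta_R\ge\rho\Delta_S$ then gives
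$$\psi(c-c_2(R))\ge\rho\,\psi(c-c_2(S))\ge\psi\big(\rho[c-c_2(S)]\big),$$
which implies (4).

**Part (a).** Let $X$ be the payoff variable of $S$, and let $Y=T(X)$. Put $g=u_1-u_2$. The ratio $u_2'/u_1'$ is decreasing and equals one at $c$, so $g\ge0$. Since $c_1(R)\le c_1(S)=c$,
$$\mathbb E_q u_1(X)\le0\quad\text{and}\quad\mathbb E_q u_1(Y)\le0\qquad\text{for all }q\in Q. \tag{9}$$

Let $q^S$ attain the maximum in (1) for $DM_1$ and arm $S$. Let $q^R$ attain it for $DM_2$ and arm $R$. Then $\mathbb E_{q^S}u_1(X)=0$, and so
$$\Delta_S\le-\mathbb E_{q^S}u_2(X)=\mathbb E_{q^S}g(X),\qquad \Delta_R=-\mathbb E_{q^R}u_2(Y). \tag{10}$$
By (3), we have pointwise
$$u_2(Y)-u_2(X)\le\kappa\big[u_1(Y)-u_1(X)\big]. \tag{11}$$

*Case $\kappa\le1$.* Rearranging (11) gives
$$-u_2(Y)\ge g(X)-(1-\kappa)u_1(X)-\kappa u_1(Y).$$
Take expectations under $q^R$. Using (9), then Lemma 1(a) with $g\ge0$, and then (10), we obtain
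$$\Delta_R\ge\mathbb E_{q^R}g(X)\ge K^{-2}\,\mathbb E_{q^S}g(X)\ge K^{-2}\Delta_S .$$

*Case $\kappa>1$.* Rearranging (11) differently gives
$$g(Y)-g(X)\ge(\kappa-1)\big[u_1(X)-u_1(Y)\big].$$
Under $q^S$, the right-hand side has nonnegative expectation by (9) and $\mathbb E_{q^S}u_1(X)=0$. Hence $\mathbb E_{q^S}g(Y)\ge\mathbb E_{q^S}g(X)\ge\Delta_S$. Using (9) and Lemma 1(a) again,
$$\Delta_R=\mathbb E_{q^R}g(Y)-\mathbb E_{q^R}u_1(Y)\ge\mathbb E_{q^R}g(Y)\ge K^{-2}\,\mathbb E_{q^S}g(Y)\ge K^{-2}\Delta_S .$$

**Part (b).** We have $H_1^S(c)=0\ge H_1^R(c)$, so (6) gives $H_2^R(c)\le H_2^S(c)$. Both $H_2^S$ and $H_2^R$ vanish at the respective reservation payoffs of $DM_2$, and the slopes of $L$ lie between 1 and $K$. Therefore
$$\Delta_S\le-H_2^S(c)\le-H_2^R(c)\le K\Delta_R .$$

**Part (c).** Fix $b>0$ and write $A_i$ for $A_i(b)$. Renormalize so that
$$u_i(b+y)=y-\tfrac12A_iy^2+o(y^2).$$
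Fix $t>A_2$ and $k,\delta>0$. For small $\xi>0$, use the sizes
$$S:\ \big(b-\xi,\ \ b-t\xi^2,\ \ b+\xi-t\xi^2\big),\qquad R:\ \big(b-\xi-k\xi^2,\ \ b,\ \ b+\xi\big).$$
The differences $T(x)-x$ are $(-k\xi^2,\,t\xi^2,\,t\xi^2)$, so $R$ is more dispersed. All types pay at rate $\lambda$. We consider two type structures.

1. *Simple arms.* The prior on the three sizes is proportional to $(\delta,1,\delta/K)$. By Lemma 1(b), the maximum in (1) is attained by keeping either the largest size or the two largest. These two rules give probabilities $(\mu,1-2\mu,\mu)$ to the sizes, with $\mu$ respectively equal to
$$\mu^+=\frac{\delta}{1+2\delta},\qquad\mu^-=\frac{\delta}{K+2\delta}.$$

2. *Two types.* A volatile type pays the two outer sizes with equal probability, and a quiet type pays the middle size. Their prior is proportional to $(2\delta,1)$. By Lemma 1(b), the maximum in (1) is attained by keeping either the volatile or the quiet type. Again the probabilities are $(\mu,1-2\mu,\mu)$, now with $\mu$ respectively equal to
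$$\mu^+=\frac{K\delta}{1+2K\delta},\qquad\mu^-=\frac{\delta}{K+2\delta}.$$

In both structures $0<\mu^-<\mu^+<1/2$. The expected utility of the lottery $(\mu,1-2\mu,\mu)$ is
$$\xi^2\big[-t+\mu(t-A_i)\big]+o(\xi^2)\ \text{ on }S,\qquad-\xi^2\mu(k+A_i)+o(\xi^2)\ \text{ on }R.$$
Since $t-A_i>0$ and $k+A_i>0$, both DMs use $\mu^+$ on $S$ and $\mu^-$ on $R$ when $\xi$ is small. Thus
$$c_i(S)=b+\xi^2\big[-t+\mu^+(t-A_i)\big]+o(\xi^2),\qquad c_i(R)=b-\xi^2\mu^-(k+A_i)+o(\xi^2).$$

Given $\zeta>0$, choose $k$ so that
$$\mu^-(k+A_1)=(1-\mu^+)t+\mu^+A_1+\zeta .$$
The right-hand side exceeds $A_1\ge0$, so $k>0$. Then $c_1(S)-c_1(R)=\zeta\xi^2+o(\xi^2)$, which is positive for small $\xi$. Moreover,
$$\lim_{\xi\to0}\frac{c_1(S)-c_2(R)}{c_1(S)-c_2(S)}=\frac{\mu^-}{\mu^+}+\frac{\zeta}{\mu^+(A_2-A_1)} .$$
Now let $\zeta\to0$ and then $\delta\to0$. The limit is $K^{-1}$ in the first structure and $K^{-2}$ in the second. This proves sharpness with $c_1(R)<c_1(S)$.

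For sharpness with indifference, take any of these pairs and reduce $k$. Reservation payoffs on $R$ rise continuously, and $c_1(R)>c_1(S)$ at $k=0$. So $c_1(R)=c_1(S)$ at some $k>0$, and the displayed ratio is no larger there than before. □
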